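# What Waiting Buys: Optimal Round Complexity of Decentralized Federated Learning with Model Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Decentralized Federated Learning (DFL) with *model reuse*, clients are ordered at random in each round, and a client may wait for the fresh models of its earlier neighbors. The original analysis of this schedule credits it with a gain of at most 3/2. We determine the best possible gain for smooth strongly convex learning with $K$ clients and condition number $\kappa$. Up to powers of $\log K$, the optimal number of rounds is $(1+\sqrt\kappa/\Gamma)\log(1/\varepsilon)$. Over networks of algebraic connectivity at least $\lambda$, the speedup is $\Gamma=\min\{\lambda+\sqrt\lambda,\sqrt K\}$. The largest Laplacian eigenvalue, which limits parallel DFL, disappears. If each client waits for the $N$ fastest earlier clients among $M$ random neighbors, then $\Gamma=\min\{N,\sqrt{KN/M}\}$. Our algorithm uses a schedule known in advance, at most one gradient per client per round, and messages of $O(1)$ vectors. The lower bounds hold for all span algorithms, with unlimited local work and message length.

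**Index Terms:** Decentralized Federated Learning, Model Reuse, Algebraic Connectivity, Acceleration, Lower Bounds.

## I. Introduction

DFL trains a model over a network of clients without a coordinating server. Its cost is usually counted in rounds, in each of which a client computes once and sends one message to its neighbors. When all clients act in parallel, the smooth strongly convex case is well understood. The optimal worst-case number of rounds is of order $\sqrt{\kappa\chi}\log(1/\varepsilon)$, where $\chi$ is the ratio of the largest to the smallest nonzero Laplacian eigenvalue [3], [4]. Even a complete network needs order $\sqrt\kappa\log(1/\varepsilon)$ parallel rounds.

Long, Wang, Anagnostopoulos and Bi [1] proposed a different kind of round in their DA-DPFL framework. Clients receive random *reuse indexes*. Each has $M$ neighbors and waits for up to $N$ of those with a smaller index. A client still computes and transmits once, but information can now travel several hops in a round. Their experiments indicate that waiting saves rounds and adds delay. Their analysis, for nonconvex losses and a particular averaging rule, gives an improvement ratio $(3M+2)/(2M+2)$, which they read as a limit on the benefit of scheduling.

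This leaves open how much the schedule itself can deliver, which property of the network decides it, and how $M$ and $N$ should be chosen. We answer these questions for strongly convex objectives, up to logarithmic factors in $K$.

**The contributions are:** **(i)** We prove that under a random order, information crosses any network in $\tilde O(1/(\lambda+\sqrt\lambda))$ rounds, whatever its degrees. On a well-connected network this is a small fraction of one round. **(ii)** We give an algorithm, **T**ravelling-**S**erver **DFL** (TS-DFL), that performs up to order $\sqrt K$ accelerated steps within one round, although no client can be queried twice in it. **(iii)** We show that its speedup $\min\{\lambda+\sqrt\lambda,\sqrt K\}$ is minimax optimal for every $\lambda$. **(iv)** We determine the optimal speedup of the DA-DPFL schedule for all $1\le N\le M<K$. **(v)** We show that one choice of $M$ and $N$ minimizes both the number of client activations and the total delay.

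## II. Related Work

**Decentralized optimization:** Scaman et al. [3] established the optimal parallel rate, and Kovalev et al. [4] attained it with primal gradients. Continuized methods [5], [6] activate edges asynchronously and replace the largest eigenvalue by an effective resistance. There a client transmits whenever one of its edges fires, and DADAO [6] uses order $K\sqrt\kappa\log(1/\varepsilon)$ gradients. Token methods [7] and spanning-tree methods [3], [8] emulate a server, and we borrow that idea. Those methods decide which client acts next. Here the order is imposed and each client acts once per round.

**Sequential and reshuffled learning:** DA-DPFL [1] adds model reuse and further pruning to DisPFL [2]. Li and Lyu [9] analyze fully sequential FL with SGD. With independent sampling and a server, Katyusha [10] needs $O((K+\sqrt{K\kappa})\log(1/\varepsilon))$ gradients and admits minibatches of size $\sqrt K$. A reuse round samples without replacement, which biases the estimates. Liu [11] recently showed that reshuffling is no worse than independent sampling for convex SGD. The variance-reduced reshuffling rates in [12] and in the survey [13] remain above the accelerated rate. Our method combines stored gradients [14], accelerated stochastic steps [15] and an inexact proximal outer loop [16], [17]. Its analysis rests on a potential involving only the clients not yet used in the round.

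**Information spreading and lower bounds:** Rumor spreading has been bounded through conductance [18], and connectivity under vertex sampling through vertex connectivity [19]. We need time-respecting paths under random vertex activations. Part of our proof adapts the diameter argument of Alon and Milman [20]. Our delay bound uses path counting in a random prefix, as in [21]. The hard objective is Nesterov's chain, split among clients as in [3], [22]. Lower bounds in terms of dependency depth appear in [23].

## III. Problem Fundamentals & Preliminaries

There are $K\ge16$ clients. Client $k$ has a loss $F_k$ and a fixed binary mask $\mathbf m_k$. As in [1], [2], the goal is

$$
\min_\omega\ f(\omega)=\frac1K\sum_{k=1}^K f_k(\omega),\qquad f_k(\omega)=F_k(\omega\odot\mathbf m_k). \tag{1}
$$

All-ones masks give ordinary DFL. The variable lies in $\mathbb R^d$ or $\ell_2$. The upper bounds do not depend on the dimension, and the lower bounds use $\ell_2$.

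In round $r=0,1,\dots$, client $k$ has a neighborhood $\mathcal G_k^r$ and an independent uniform mark $U_k^r\in[0,1)$. The rank of the mark is its reuse index, and neighbors with smaller marks are *prior*. The client is activated once in the round. It reads the round-$r$ messages of the prior neighbors it waits for, which we call *fresh reads*, and the round-$(r-1)$ messages of its other neighbors. It then computes and publishes one message. A dummy round $-1$ holds the initial states.

Each activation takes one unit of physical time. The finishing time $\mathrm{fin}(k)$ within a round is one plus the largest finishing time of an awaited neighbor, or one if there is none. The *delay* of the round is $\max_k\mathrm{fin}(k)$. It equals the number of clients on the longest path of fresh reads.

We study two kinds of network.

- **Fixed network.** The neighborhoods come from a connected simple undirected graph $G$, and a client waits for all its prior neighbors. The algebraic connectivity $\lambda(G)$ is the second smallest eigenvalue of the unnormalized Laplacian. It lies in $[K^{-2},K]$.
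- **$(M,N)$ network [1].** Each $\mathcal G_k^r$ is an independent uniform set of $M$ other clients. A client waits for the $N$ prior neighbors that finish first, or for all of them if there are fewer. Ties are broken by reuse index.

The activation $(k,r)$ has *virtual time* $r+U_k^r$. We write $a\leadsto b$, and say that $a$ *reaches* $b$, if a possibly empty sequence of reads and memory steps $(k,r)\to(k,r+1)$ leads from $a$ to $b$. Each such step increases virtual time.

The neighborhoods and marks are known in advance, for example through a common seed and a known topology. They are not chosen by the algorithm. All clients start from $0$. An algorithm is *$\varepsilon$-accurate in $T$ rounds* if, on every instance, each client's output $\hat\omega$ after $T$ rounds satisfies $\|\hat\omega-\omega^*\|^2\le\varepsilon\|\omega^*\|^2$ with probability at least $2/3$. Here $\omega^*$ minimizes (1).

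Throughout, $0<\varepsilon\le1/2$ and implied constants are absolute. A tilde hides powers of $\log K$ only.

## IV. The TS-DFL Framework

### A. Overview

TS-DFL maintains a virtual server whose state, consisting of $O(1)$ vectors, moves from activation to activation. A *query* is a triple $(h,\mathcal B,h')$, where $h\leadsto h'$ are activations and $\mathcal B$ is a set of activations with $h\leadsto a\leadsto h'$ for all $a\in\mathcal B$.

**Lemma 1.** *In a query, the server can send its state from $h$ to all members of $\mathcal B$ and to $h'$, and receive at $h'$ the exact sum of one vector computed by each member. A sequence of queries, each starting where the last one ends, needs $O(1)$ vectors per message.*

*Proof.* Every activation $b$ with $h\leadsto b\leadsto h'$ forwards the state. For each such $b\ne h'$, fix one immediate successor that reaches $h'$. These choices form a tree rooted at $h'$. Each activation adds its own contribution to the partial sums of its children and passes on the result, so every contribution is counted once. Only activations with virtual times between those of $h$ and $h'$ take part. Hence an activation takes part in at most two queries. ∎

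### B. Query Scheduling Policy

A *full query* involves every client and has an integer parameter $n$. Take the next block of $2n+2$ rounds. Let $\mathcal B$ consist of all activations in its $(n+1)$-st round, and let $h'$ be client 1's activation in its last round. If this does not form a query from the server's current position, skip the block and try the next.

A *fast round* holds $D$ queries. Cut the mark interval $[0,4Dw)$ into consecutive windows $W_1,\dots,W_{4D}$ of length $w$. Let $\mathcal B_t$ be the clients with marks in $W_{4t-2}$, identified with their activations. Let $h_t$ be the first activation in $W_{4t}$, and let $h_0$ be the server's previous position. The odd windows serve for forwarding. The round is *good* if every $h_t$ exists and every $(h_{t-1},\mathcal B_t,h_t)$ is a query. Clients can tell this from the schedule.

On a fixed network with $\lambda(G)\ge\lambda$, we take

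$$
D=\Big\lfloor\min\Big\{\frac{\lambda}{768\log K},\sqrt{\frac K{768}}\Big\}\Big\rfloor,\qquad w=\frac1{16D}.
$$

On the $(M,N)$ network, we take

$$
D=\Big\lfloor\min\Big\{\frac{N}{1536\log K},\sqrt{\frac{KN}{768M}}\Big\}\Big\rfloor,\qquad w=\frac N{16MD}.
$$

Lemma 2 in Appendix B specifies $n$. Fast rounds are used only when $D\ge10$, and then both choices satisfy

$$
Dw\le1/16,\qquad Kw\ge48D. \tag{2}
$$

### C. Variance-Reduced Aggregation

Set $\beta=96L/D^2$ if $D\ge10$ and $\beta=L$ otherwise, where $L$ is the smoothness constant. In both cases $\beta\le L$. Fast rounds approximately minimize $f(x)+\frac\beta2\|x-z\|^2$ for a given center $z$.

Client $k$ stores a vector $\alpha_k$. The server holds their mean $\bar\alpha$ and a point $x$. Put $a_t=t/(12L)$ and $A_t=t(t+1)/(24L)$. A *sweep* starts from $x_0=v_0=x$ and computes, for $t=1,\dots,D$,

$$
\begin{aligned}
y_t&=(A_{t-1}x_{t-1}+a_tv_{t-1})/A_t,\\
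g_t&=\bar\alpha+\beta(y_t-z)+\frac1{Kw}\sum_{k\in\mathcal B_t}\big(\nabla f_k(y_t)-\alpha_k\big),\\
x_t&=y_t-g_t/(3L),\qquad v_t=v_{t-1}-a_tg_t .
\end{aligned}\tag{3}
$$

A *refresh* follows, using one full query. Each client **outside** $\mathcal B_1\cup\dots\cup\mathcal B_D$ sets $\alpha_k=\nabla f_k(x_D)$. The server collects the new mean $\bar\alpha$ and sets $x=x_D$. Clients that influenced $x_D$ keep their old vectors.

**Algorithm 1: TS-DFL**

1. Set $\omega_0=0$, $I=\lceil\sqrt{8\beta/\mu}\rceil$, $c_i=i/(2\beta)$ and $C_i=i(i+1)/(4\beta)$, where $\mu$ is the strong convexity constant.
2. Run $\lceil\log_2(6/\varepsilon)\rceil$ stages. Each stage sets $u_0=\omega_0$, performs the following steps for $i=1,\dots,I$, and then replaces $\omega_0$ by $\omega_I$.
   - Set $z=(C_{i-1}\omega_{i-1}+c_iu_{i-1})/C_i$.
   - By a full query, set every $\alpha_k=\nabla f_k(z)$ and collect $\bar\alpha$.
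   - If $D<10$, set $x=z-\bar\alpha/L$.
   - If $D\ge10$, set $x=z$ and repeat $J=\lceil21\log D\rceil$ times: if the next round is good, run a sweep in it and then a refresh; otherwise skip that round.
   - Set $\omega_i=x$. Obtain $\nabla f(\omega_i)$ by a full query and set $u_i=u_{i-1}-c_i\nabla f(\omega_i)$.
3. Deliver $\omega_0$ to all clients by a full query.

## V. Theoretical Analysis

**Assumption 1 (Losses).** Each $f_k$ is convex with $L$-Lipschitz gradient, $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

**Assumption 2 (Span algorithms; for lower bounds only).** Every vector that client $k$ stores, sends or outputs is obtained from vectors it has stored or read by linear combinations, gradients of $f_k$ and proximal maps of $f_k$. Any finite number of operations and transmitted vectors is allowed per activation.

This is the usual type of restriction in distributed lower bounds [3], [22], and TS-DFL satisfies it.

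For a virtual time $s$, let $\tau(s)$ be the least $\tau\ge 0$ such that every activation up to time $s$ reaches every activation after time $s+\tau$, using only reads made after time $s$.

**Proposition 1 (Spreading time).** *Suppose the neighborhoods come from a fixed simple digraph, where an arc $u\to v$ means that $v$ reads $u$, and all prior neighbors are awaited.*

*(a) If at least $\phi|S|(K-|S|)/K$ arcs leave every vertex set $S$, where $\phi>0$, then*

$$\mathbb P(\tau(s)>t)\le K^3e^{-\phi t/8}.$$

*An undirected graph with $\lambda(G)\ge\lambda$ satisfies this condition with $\phi=\lambda$.*

*(b) If the graph is undirected and $\lambda(G)\ge\lambda>0$, then for every $H>0$,*

$$\mathbb P\Big(\tau(s)>2\lceil\log_2K\rceil\big(\sqrt{8H/\lambda}+1\big)\Big)\le K^2e^{-H}.$$

**Proposition 2 (Fresh paths).** *(a) The expected delay of a round is $O(\Delta+\log K)$ on a fixed network of maximum degree $\Delta$, and $O(N+\log K)$ on the $(M,N)$ network.*

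*(b) On the $(M,N)$ network, let $n_0=\lceil16K(N+\log K)/M\rceil$ and fix a set of $2\lceil K/(2n_0)\rceil$ clients. The largest number of them on one path of fresh reads in a round has expectation $O(\log K)$.*

*Proof.* See Appendix A for both propositions.

Define

$$
\Gamma_\lambda=\min\{\lambda+\sqrt\lambda,\sqrt K\},\qquad \Gamma_{M,N}=\min\{N,\sqrt{KN/M}\}.
$$

**Theorem 1 (Any network).** *Under Assumption 1, on every fixed network with $\lambda(G)\ge\lambda>0$, TS-DFL is $\varepsilon$-accurate in*

$$
T=O\Big(\Big(1+\frac{\sqrt\kappa}{\Gamma_\lambda}\Big)\log^2K\,\log\frac1\varepsilon\Big)
$$

*rounds. In each round a client evaluates at most one gradient and publishes $O(1)$ vectors.*

*Proof.* See Appendix C.

**Theorem 2 (Optimality).** *Under Assumptions 1 and 2, an algorithm that is $\varepsilon$-accurate in $T$ rounds obeys the following bounds.*

*(a) On every network of Section III, $T=\Omega\big((\sqrt{\kappa/K}+1/\log K)\log(1/\varepsilon)\big)$.*

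*(b) For every $\lambda\in[K^{-2},K]$ there is a fixed network on $K$ clients with $\lambda(G)\ge\lambda$ on which $T=\Omega\big((\sqrt\kappa/\Gamma_\lambda)\log(1/\varepsilon)\big)$.*

*(c) On every fixed network of maximum degree $\Delta$, $T=\Omega\big(\sqrt\kappa\,\log(1/\varepsilon)/(\Delta+\log K)\big)$.*

*Proof.* See Appendix D.

**Theorem 3 (The DA-DPFL schedule).** *Let $1\le N\le M<K$ and $T_*=(1+\sqrt\kappa/\Gamma_{M,N})\log(1/\varepsilon)$. Under Assumption 1, TS-DFL is $\varepsilon$-accurate on the $(M,N)$ network in $O(T_*\log^3K)$ rounds, with the per-round costs of Theorem 1. Every $\varepsilon$-accurate span algorithm needs $\Omega(T_*/\log^{3/2}K)$ rounds.*

*Proof.* See Appendix E.

*Remark 1 (Comparison with parallel rounds).* On every graph with $\lambda(G)=\Omega(\Delta)$, such as a regular expander, the optimal speedup is $\tilde\Theta(\min\{\Delta,\sqrt K\})$. Graphs of large diameter can also gain. Take $\ell\ge3$ layers of $\ell^2$ clients and join consecutive layers completely. Then $\lambda(G)\ge4$, so reuse needs $\tilde O(\sqrt\kappa\log(1/\varepsilon))$ rounds. Parallel span algorithms need $\Omega(K^{1/3}\sqrt\kappa\log(1/\varepsilon))$, by Lemma 5 applied to the two outer thirds.

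*Remark 2 (Choosing $M$ and $N$).* For fixed $N$, the speedup is $\tilde\Theta(N)$ throughout $N\le M\le K/N$. It then decreases, reaching $\tilde\Theta(\sqrt N)$ at $M=K-1$. With many neighbors, everyone waits for members of the same small set of early finishers, so few clients lie in the interior of long fresh paths. The choice $M=N$ is therefore always optimal up to logarithms.

*Remark 3 (Sparse messages).* The server treats coordinates separately, and client $k$ needs only those in its mask. Each coordinate can thus have its own server, travelling in the subgraph induced by the clients that hold it. Suppose all $d$ such subgraphs have algebraic connectivity at least $\lambda$, and hence at least $\lambda$ vertices. A union bound over coordinates in Lemma 2 gives Theorem 1 with $\log(Kd)$ in place of $\log K$, also in the parameters. Client $k$ then obtains $\hat\omega\odot\mathbf m_k$ and never handles a coordinate outside its mask.

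## VI. Energy and Delay

In [1], a method is evaluated by $(1-\theta)C_{\rm time}+\theta C_{\rm energy}$ for $\theta\in[0,1]$. Let time be the expected sum of the round delays, and let energy be the number $KT$ of activations.

**Corollary 1.** *With $M=N=\lfloor\min\{\sqrt K,\sqrt\kappa\}\rfloor$, TS-DFL has*

$$
C_{\rm energy}=\tilde O\big((K+\sqrt{K\kappa})\log(1/\varepsilon)\big),\qquad C_{\rm time}=\tilde O\big(\sqrt\kappa\log(1/\varepsilon)\big).
$$

*Both are optimal up to powers of $\log K$, over all span algorithms and all networks of Section III.*

*Proof.* Here $\Gamma_{M,N}=N$, so the upper bounds follow from Theorem 3 and Proposition 2(a). The lower bound on energy is Theorem 2(a). For time, apply Lemma 5 with $|\mathcal K_1|=\lfloor K/2\rfloor$ and note that the length of a chain is at most the total delay. ∎

One schedule is therefore near-optimal for every $\theta$. This accounting charges a published message once, as in a broadcast medium. The number of reads, $KMT$, is not reduced relative to parallel rounds on a bounded-degree expander.

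## VII. Conclusions

Model reuse changes the round complexity of DFL by polynomial factors. Its value is governed by the algebraic connectivity on fixed networks and by $\min\{N,\sqrt{KN/M}\}$ under the DA-DPFL waiting rule. These gains are obtained with a new update rule, and we do not claim them for the averaging rule of [1]. The results assume convex losses, exact local gradients, fixed masks and a known schedule. The constants are large and have not been optimized.

## Appendix: Convergence Analysis

We use the Chernoff bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$, which also holds for sums of independent hypergeometric variables [24]. We also use $\|\nabla P\|^2\le2L'P$ for a nonnegative $L'$-smooth function $P$.

### A. Schedule Analysis

**Proof of Proposition 1.** Fix a source client $u$. Call $u$ and its out-neighbors *informed* at time $s$. When a client $v\ne u$ becomes informed, let $Y_v$ be the virtual time until its next activation. At that activation its out-neighbors become informed. All activations of $u$ up to time $s$ reach every activation that a client makes after becoming informed.

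Reveal the marks of a client only when it becomes informed. That time is determined by marks revealed earlier, so the client's own marks are still independent and uniform. An interval of length $t$ meeting successive rounds in lengths $t_1,t_2,\dots$ contains none of its activations with probability $\prod_i(1-t_i)\le e^{-t}$. Also $Y_v\le2$.

Applying the conditional quantile transform at each revelation gives independent standard exponential variables $E_v$ with $Y_v\le\min\{E_v,2\}$. The time needed to inform $v$ is the minimum, over paths from $u$ to $v$, of the sum of the weights $Y$ on interior vertices. Increasing the weights can only increase it.

*(a)* Use the weights $E_v$. The informed set $S$ is then a Markov chain in which each $v\in S$ adds, at rate one, its $d_v$ out-neighbors outside $S$. Write $m=|S|$.

The cut condition at $\{u\}$ gives $\phi\le K$ and $m\ge1+\phi(K-1)/K\ge\phi$. We claim that

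$$
\sum_{v\in S}\min\{d_v,m\}\ \ge\ \frac{\phi\,m(K-m)}{4K}. \tag{4}
$$

Let $X=\{v\in S:d_v>m\}$. If $X$ is empty, (4) follows from the cut condition. Otherwise $m<K/2$, and there are two cases.

- If $|X|\ge\phi/4$, the vertices of $X$ alone contribute at least $\phi m/4$.
- If $|X|<\phi/4$, at least $\phi|S\setminus X|/2$ arcs leave $S\setminus X$, and at most $|X||S\setminus X|$ of them enter $X$. So $S\setminus X$ contributes at least $\phi|S\setminus X|/4$. The set $X$ contributes $m|X|\ge\phi|X|/4$.

This proves (4). The drift of $Q=K/m-1$ is therefore

$$
-K\sum_{v\in S}\frac{d_v}{m(m+d_v)}\le-\frac K{2m^2}\sum_{v\in S}\min\{d_v,m\}\le-\frac\phi8\,Q .
$$

After time $t$ we have $\mathbb EQ\le Ke^{-\phi t/8}$, while $Q\ge1/K$ unless everyone is informed. Markov's inequality and a union bound over $u$ give the tail bound. For undirected graphs, the cut condition is the Poincaré inequality applied to the indicator of $S$.

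*(b)* Use the weights $\min\{E_v,2\}$, and let $g(v)$ be the time needed to inform $v$. Adjacent vertices have $|g(v)-g(v')|\le2$. If $i_v(t)$ is the number of informed neighbors of $v$ after time $t$, then

$$
\Lambda_v:=\sum_{v'\sim v}(g(v)-g(v'))_+=\int_0^{g(v)}i_v(t)\,dt .
$$

While $v$ is uninformed, none of its informed neighbors has transmitted, and each does so at rate at least one. Hence $\mathbf 1\{t<g(v)\}\exp(\int_0^ti_v)$ is a nonnegative supermartingale with initial value at most one. The maximal inequality gives $\mathbb P(\Lambda_v>H)\le e^{-H}$. Outside an event of probability $Ke^{-H}$, every $v$ thus satisfies

$$
\sum_{v'\sim v}(g(v)-g(v'))_+^2\le2H. \tag{5}
$$

If $\psi$ is supported on at most $K/2$ vertices, the Poincaré and Cauchy–Schwarz inequalities give

$$
\sum_{\text{edges }vv'}(\psi(v)-\psi(v'))^2\ge\frac\lambda2\sum_v\psi(v)^2. \tag{6}
$$

Let $m(t)=|\{v:g(v)\le t\}|$ and $\rho=\sqrt{8H/\lambda}$. In the next two steps we bound the left side of (6) by charging each edge to its endpoint with the larger $g$ and using (5).

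If $m(t+\rho)\le K/2$, take $\psi=(t+\rho-g)_+$. Only vertices with $g\le t+\rho+2$ are charged, so

$$2H\,m(t+\rho+2)\ge\tfrac\lambda2\rho^2m(t)=4H\,m(t).$$

Since $m(0)\ge1$, more than half of the vertices are informed by time $\lceil\log_2K\rceil(\rho+2)$.

If $m(t)>K/2$, take $\psi=(g-t)_+$. Only vertices with $g>t$ are charged, so

$$2H\,(K-m(t))\ge4H\,(K-m(t+\rho)).$$

A further time $\lceil\log_2K\rceil\rho$ informs everyone. A union bound over $u$ finishes the proof. ∎

**Proof of Proposition 2.** A fresh path has at most $K$ clients. Events of probability $O(1/K)$ therefore contribute $O(1)$ to each expectation.

*(a)* On a fixed network, the expected number of fresh paths with $i$ clients is at most $K\Delta^{i-1}/i!$. This is at most $1/K$ for $i=\lceil2e\Delta+2\log_2K\rceil$.

On the $(M,N)$ network, condition on the order. If $\mathcal Y$ is a set of $n_0$ clients other than $k$, independent of $\mathcal G_k^r$, then $|\mathcal G_k^r\cap\mathcal Y|$ has mean at least $16(N+\log K)$. Hence

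$$
\mathbb P(|\mathcal G_k^r\cap\mathcal Y|<N)\le K^{-2}. \tag{7}
$$

Let $\mathcal Y$ be the first $\min\{n_0,K\}$ clients. The expected number of fresh paths with $i$ clients inside $\mathcal Y$ is at most

$$
\binom{|\mathcal Y|}{i}\Big(\frac M{K-1}\Big)^{i-1}\le K\Big(\frac{en_0M}{(K-1)i}\Big)^i .
$$

This is at most $1/K$ for some $i=O(N+\log K)$. If there is no such path, all of $\mathcal Y$ finishes by time $i$. By (7), except with probability $1/K$, every later client has $N$ neighbors in $\mathcal Y$ and so finishes by time $i+1$.

*(b)* Let $\mathcal Y_k$ be the $n_0$ earliest finishers among the clients ranked before $k$, with ties broken by rank. If there are fewer than $n_0$ such clients, take all of them. This set is independent of $\mathcal G_k^r$. By (7), except with probability $1/K$, every $k$ with $|\mathcal Y_k|=n_0$ satisfies

$$\mathrm{fin}(k)\le1+\max_{j\in\mathcal Y_k}\mathrm{fin}(j).$$

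On a fresh path ending at $k$, all clients but the last two are ranked before $k$ and finish by time $\mathrm{fin}(k)-2$. They therefore belong to $\mathcal Y_k$.

When described by ranks, the sets $\mathcal Y_k$ are independent of the assignment of clients to ranks. Each meets the fixed set in a hypergeometric number of clients, with mean at most $(K/n_0+2)\min\{n_0,K\}/K\le3$. That number is at least $i$ with probability at most $3^i/i!$, which is at most $K^{-2}$ for some $i=O(\log K)$. Take a union bound over the $K$ ranks. ∎

### B. Auxiliary Lemmas and Proofs

**Lemma 2.** *One can choose $n=O(1+\log^{3/2}K/(\lambda+\sqrt\lambda))$ on a fixed network, with $n=1$ if $D\ge10$, and $n=O(\log K)$ on the $(M,N)$ network, so that the following hold conditionally on the past. A full query takes $O(n)$ rounds in expectation. If $D\ge10$, a fast round is good with probability at least $3/4$.*

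*Proof.* For full queries, it suffices that with probability at least $3/4$ every activation of round $r-1$ reaches every activation of round $r+n$. Applying this twice shows that each block succeeds with probability at least $1/2$.

On a fixed network with $\lambda\ge1$, Proposition 1(a) allows $n=\lceil32\log K/\lambda\rceil$. For $\lambda<1$, use Proposition 1(b) with $H=3\log K$.

On the $(M,N)$ network, $(j,r-1)\leadsto(k,r)$ whenever $j\in\mathcal G_k^r$. Suppose $m<K$ clients hold a source's information. The number gaining it in the next round dominates a variable $X\sim\mathrm{Bin}(K-m,m/K)$, whose mean lies in $[1/2,m]$. The Paley–Zygmund inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/12$. On this event $K/m-1$ loses at least a third of its value. As in Proposition 1(a), the failure probability over all sources after $n$ rounds is at most $K^3(35/36)^n$. Take $n=\lceil144\log K\rceil$.

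Now consider fast round $r$ on a fixed digraph satisfying the cut condition with $\phi w\ge48\log K$. The round is good if $\tau(r+2iw)\le w$ for $0\le i<2D$ and every window $W_{4t}$ contains a mark. Since $D,\phi\le K$, this fails with probability at most

$$
2DK^3e^{-\phi w/8}+De^{-Kw}\le3/K^2. \tag{8}
$$

Taking $\phi=\lambda$ settles the case of a fixed network.

On the $(M,N)$ network, $D\ge10$ implies $M\ge N\ge15360\log K$. The number of arcs leaving $S$ in the digraph of round $r$ is a sum of independent hypergeometric variables with mean $M|S|(K-|S|)/(K-1)$. The cut condition with $\phi=M/2$ thus fails with probability at most $2\sum_{j\ge1}K^je^{-Mj/16}\le1/K$. This value of $\phi$ satisfies $\phi w\ge48\log K$.

Some client has $N$ neighbors with marks below $4Dw=N/(4M)$ with probability at most $K(e/4)^N\le1/K$. Otherwise the waiting cap has no effect inside the windows. The marks are independent of the digraph, so (8) applies. The total failure probability is at most $2/K+3/K^2\le1/4$. ∎

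For the next lemma, fix $z$ and let $x^+$ minimize $f(x)+\frac\beta2\|x-z\|^2$. Define

$$
\xi_k=\nabla f_k(x^+)-\alpha_k,\qquad \sigma^2=\frac1K\sum_k\|\xi_k\|^2,\qquad \Psi=\frac\beta2\|x-x^+\|^2+\frac{\sigma^2}{2L}.
$$

**Lemma 3.** *If $D\ge10$, each of the $J$ repetitions in Algorithm 1 satisfies $\mathbb E\Psi_{\rm new}\le\frac34\Psi$, conditionally on the past.*

*Proof.* Define the sweep and refresh for every outcome of the marks, whether or not the round is good, and let $\Psi'$ be the resulting potential. By Lemma 2, $\mathbb E\Psi_{\rm new}\le\mathbb E\Psi'+\Psi/4$. It remains to show that $\mathbb E\Psi'\le\Psi/2$.

*Step 1: the objective of the unused clients.* Let $\mathcal V_t$ be the clients outside $\mathcal B_1\cup\dots\cup\mathcal B_{t-1}$. Put $p_t=1-(t-1)w$, so that $p_t\ge15/16$ for $t\le D+1$. Define

$$
\begin{aligned}
R_k(y)&=f_k(y)-f_k(x^+)-\langle\nabla f_k(x^+),y-x^+\rangle\ge0,\\
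P_t(y)&=\frac1{Kp_t}\sum_{k\in\mathcal V_t}R_k(y)+\frac\beta2\|y-x^+\|^2 .
\end{aligned}
$$

Each $P_t$ is convex, nonnegative and $3L$-smooth, and vanishes at $x^+$. Removing clients removes nonnegative terms, so

$$
P_{t+1}\le\frac{p_t}{p_{t+1}}P_t\quad\text{pointwise}. \tag{9}
$$

In particular, (9) can be used at points that depend on the removed clients.

Let $\mathbb E_t$ condition on $\mathcal B_1,\dots,\mathcal B_{t-1}$. Under this conditioning, the members of $\mathcal V_t$ join $\mathcal B_t$ independently with probability $w/p_t$. Since $\nabla f(x^+)+\beta(x^+-z)=0$,

$$
\mathbb E_tg_t=\nabla P_t(y_t)+e_t,\qquad e_t=\frac1K\sum_k\Big(\frac{\mathbf 1\{k\in\mathcal V_t\}}{p_t}-1\Big)\xi_k .
$$

Unconditionally, these indicators are independent with mean $p_t$. Hence

$$
\mathbb E\|e_t\|^2\le\frac{\sigma^2}{15K}. \tag{10}
$$

Using $\|\nabla R_k\|^2\le2LR_k$ and (2), the conditional variance $Z_t=\mathbb E_t\|g_t-\mathbb E_tg_t\|^2$ satisfies

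$$
Z_t\le\frac1{K^2wp_t}\sum_{k\in\mathcal V_t}\|\nabla R_k(y_t)+\xi_k\|^2\le\frac1{48D}\Big(4LP_t(y_t)+\frac{32}{15}\sigma^2\Big). \tag{11}
$$

*Step 2: one accelerated step.* Put

$$\Phi_t=A_tP_{t+1}(x_t)+\tfrac12\|v_t-x^+\|^2,$$

and write $\gamma=\nabla P_t(y_t)$ and $\delta=v_{t-1}-x^+$. Smoothness, convexity and the update of $v_t$ give, respectively,

$$
\begin{aligned}
\mathbb E_tP_t(x_t)&\le P_t(y_t)+\tfrac1{6L}\big(-\|\gamma\|^2+\|e_t\|^2+Z_t\big),\\
A_tP_t(y_t)&\le A_{t-1}P_t(x_{t-1})+a_t\langle\gamma,\delta\rangle,\\
\tfrac12\mathbb E_t\|v_t-x^+\|^2&\le\tfrac12\|\delta\|^2-a_t\langle\gamma+e_t,\delta\rangle+a_t^2\big(\|\gamma\|^2+\|e_t\|^2+Z_t\big).
\end{aligned}
$$

Multiply the first inequality by $A_t$ and add the other two. Using $a_t^2\le A_t/(6L)$ and (9), we obtain

$$
\frac{p_{t+1}}{p_t}\,\mathbb E_t\Phi_t\le\Phi_{t-1}-a_t\langle e_t,\delta\rangle+\frac{A_t}{3L}\big(\|e_t\|^2+Z_t\big). \tag{12}
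$$

Smoothness and $\|\nabla P_t\|^2\le6LP_t$ imply $P_t(y+y')\le2P_t(y)+3L\|y'\|^2$. Take $y=(A_{t-1}x_{t-1}+a_tx^+)/A_t$ and $y'=a_t\delta/A_t$. By convexity,

$$A_tP_t(y_t)\le2A_{t-1}P_t(x_{t-1})+\tfrac12\|\delta\|^2\le2\Phi_{t-1}.$$

Since $A_t\le D^2/(12L)$, inequality (11) now gives

$$
\frac{A_tZ_t}{3L}\le\frac{\Phi_{t-1}}{18D}+\frac{D\sigma^2}{810L^2}.
$$

By Young's inequality,

$$-a_t\langle e_t,\delta\rangle\le\frac{\Phi_{t-1}}{16D}+8Da_t^2\|e_t\|^2.$$

The total coefficient of $\|e_t\|^2$ in (12) is then $8Da_t^2+A_t/(3L)\le D^3/(12L^2)$. By (2) we have $K\ge768D^2$, so (10) bounds the expectation of this term by $D\sigma^2/(138240L^2)$. Therefore

$$
\mathbb E\Phi_t\le\frac{p_t}{p_{t+1}}\Big[\Big(1+\frac1{8D}\Big)\mathbb E\Phi_{t-1}+\frac{D\sigma^2}{768L^2}\Big].
$$

The product of all multiplicative factors is at most $\frac{16}{15}e^{1/8}<2$. Thus $\mathbb E\Phi_D\le\|x-x^+\|^2+D^2\sigma^2/(384L^2)$. Dividing by $A_D\ge D^2/(24L)$ yields

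$$
\mathbb EP_{D+1}(x_D)\le\frac\beta4\|x-x^+\|^2+\frac{\sigma^2}{16L}. \tag{13}
$$

*Step 3: the refresh.* For $k\in\mathcal V_{D+1}$, the new value of $\xi_k$ is $-\nabla R_k(x_D)$, whose squared norm is at most $2LR_k(x_D)$. The other $\xi_k$ are unchanged. Hence

$$
\Psi'\le P_{D+1}(x_D)+\frac1{2LK}\sum_{k\notin\mathcal V_{D+1}}\|\xi_k\|^2 .
$$

The last term has mean $Dw\sigma^2/(2L)\le\sigma^2/(32L)$. Together with (13), this gives $\mathbb E\Psi'\le\Psi/2$. ∎

**Lemma 4.** *Each stage of Algorithm 1 satisfies $\mathbb E\|\omega_I-\omega^*\|^2\le\frac12\|\omega_0-\omega^*\|^2$, conditionally on its start.*

*Proof.* We first show that, conditionally on the start of step $i$,

$$
\mathbb E\|\nabla f(\omega_i)+\beta(\omega_i-z)\|^2\le\beta^2\,\mathbb E\|\omega_i-z\|^2 . \tag{14}
$$

If $D<10$, the vector on the left is $\nabla f(\omega_i)-\nabla f(z)$ and $\beta=L$, so (14) follows from smoothness.

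If $D\ge10$, the initial potential is at most $L\|z-x^+\|^2$. Since $(3/4)^J\le D^{-6}\le\beta^3/(20L^3)$, Lemma 3 gives

$$
\eta:=\mathbb E\|\omega_i-x^+\|^2\le\frac{\beta^2}{10L^2}\|z-x^+\|^2 .
$$

The left side of (14) is at most $4L^2\eta$. The right side is at least $\frac12\beta^2\|z-x^+\|^2-L^2\eta$. This proves (14).

The rest is the accelerated proximal argument of [16]. Let $V_i=C_i(f(\omega_i)-f(\omega^*))+\frac12\|u_i-\omega^*\|^2$ and $g=\nabla f(\omega_i)$. By convexity and the definition of $z$,

$$
C_if(\omega_i)-C_{i-1}f(\omega_{i-1})-c_if(\omega^*)\le C_i\langle g,\omega_i-z\rangle+c_i\langle g,u_{i-1}-\omega^*\rangle .
$$

Expanding $\|u_i-\omega^*\|^2$ and using $c_i^2\le C_i/\beta$, we get

$$
V_i-V_{i-1}\le\frac{C_i}{2\beta}\big(\|g+\beta(\omega_i-z)\|^2-\beta^2\|\omega_i-z\|^2\big).
$$

By (14), $\mathbb EV_I\le V_0$. Strong convexity then gives

$$\mathbb E\|\omega_I-\omega^*\|^2\le\frac{4\beta}{\mu I^2}\|\omega_0-\omega^*\|^2\le\tfrac12\|\omega_0-\omega^*\|^2.\qquad∎$$

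For the lower bounds, fix disjoint client sets $\mathcal K_1,\mathcal K_2$, each of size $pK\ge1$. A *chain* is a sequence of activations $b_1\leadsto\dots\leadsto b_m$ whose clients lie alternately in $\mathcal K_1$ and $\mathcal K_2$, starting in $\mathcal K_1$.

**Lemma 5.** *Suppose a span algorithm is $\varepsilon$-accurate in $T$ rounds. For each client, with probability at least $2/3$, a chain of length at least $m_\varepsilon$ reaches its last activation, where*

$$
m_\varepsilon=\Omega\big((\sqrt{p\kappa}+1/\log K)\log(1/\varepsilon)\big).
$$

*Consequently, if the largest number of chain members within one round has expectation at most $\nu$, then $T\ge2m_\varepsilon/(3\nu)$.*

*Proof.* Use all-ones masks. For $x=(x_1,x_2,\dots)\in\ell_2$, set $x_0=1$ and

$$
f_k(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\sum_{j\in\mathcal J_k}(x_j-x_{j-1})^2 .
$$

Here $\mathcal J_k$ consists of the positive odd integers for $k\in\mathcal K_1$ and the positive even integers for $k\in\mathcal K_2$. It is empty for the other clients. Every $f_k$ is $L$-smooth and $\mu$-strongly convex.

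The optimality equations give $\omega_j^*=e^{-\zeta j}$, where $\zeta>0$ and

$$
4\sinh^2(\zeta/2)=\frac2{p(\kappa-1)}\le\frac4{p\kappa}.
$$

Thus $\zeta\le2/\sqrt{p\kappa}$. Since $p\ge1/K$, also $\zeta=O(\log K)$. A vector supported on the first $m$ coordinates has squared error at least $e^{-2\zeta m}\|\omega^*\|^2$. Accuracy therefore requires $m\ge m_\varepsilon:=\log(1/\varepsilon)/(2\zeta)$.

Let $m(b)$ be the greatest length of a chain reaching the activation $b$. It is nondecreasing along $\leadsto$. It is odd for clients in $\mathcal K_1$ and even for clients in $\mathcal K_2$, since otherwise $b$ could be appended to the chain. With these parities, the gradient and proximal maps of the client preserve the span of the first $m(b)$ coordinates. The maps of the other clients preserve every such span.

By induction in virtual time, every vector available at $b$ is supported on the first $m(b)$ coordinates. This proves the first claim, and the second follows from Markov's inequality. ∎

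### C. Proof for Theorem 1

By Lemma 4, the output has expected squared error at most $\varepsilon\|\omega^*\|^2/6$. Stop the algorithm after six times its expected number of rounds. Two applications of Markov's inequality show that it is $\varepsilon$-accurate.

It remains to bound the expected number of rounds. There are $O(\log(1/\varepsilon))$ stages.

If $D\ge10$, then $n=1$ and $D=\Omega(\Gamma_\lambda/\log K)$. A stage has $O(1+\sqrt\kappa/D)$ steps, and by Lemma 2 each takes $O(Jn)=O(\log K)$ expected rounds.

If $D<10$, then $\Gamma_\lambda=O(\log K)$, so Lemma 2 gives $n=O(\log^{3/2}K/\Gamma_\lambda)$. A stage has $O(\sqrt\kappa)$ steps, and each takes $O(n)$ expected rounds.

Both cases give the stated bound. The per-round costs follow from Lemma 1 and the description of the algorithm. ∎

### D. Proof for Theorem 2

*(a)* Let $\mathcal K_1$ and $\mathcal K_2$ be singletons. Apply Lemma 5 with $p=1/K$ and $\nu=2$.

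*(b)* For $\lambda\ge\sqrt K$, apply part (a) to the complete graph.

For $1/162<\lambda<\sqrt K$, let $s=\lceil\lambda\rceil\le K/2$. Join $s$ central clients to all clients, with no other edges. This graph has algebraic connectivity $s$. Choose $\mathcal K_1$ and $\mathcal K_2$ among the noncentral clients, each of size $\lfloor K/4\rfloor$. A central activation separates any two consecutive chain members. Lemma 5 therefore applies with $p\ge1/5$ and $\nu=s+1=O(\Gamma_\lambda)$.

For $\lambda\le1/162$, let $\ell=\lfloor(18\lambda)^{-1/2}\rfloor$, so that $3\le\ell\le K/4$. Choose clients $q_0,\dots,q_\ell$. Split the others into blocks $\mathcal Q_1,\dots,\mathcal Q_\ell$ of size $m$ or $m+1$, where $m\ge1$ and $K\le4\ell m$. Join each member of $\mathcal Q_i$ to $q_{i-1}$ and $q_i$.

We check the algebraic connectivity. For a function $\psi$ on the clients, let $\mathcal E$ be the sum of its squared differences over edges. Then $\mathcal E\ge\frac m2\sum_i(\psi(q_i)-\psi(q_{i-1}))^2$. By Cauchy–Schwarz, $(\psi(q_i)-\psi(q_0))^2\le2\ell\mathcal E/m$ for every $i$. Hence

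$$
\sum_v(\psi(v)-\psi(q_0))^2\le2\mathcal E+\frac{4K\ell}m\,\mathcal E\le18\ell^2\mathcal E ,
$$

and $\lambda(G)\ge1/(18\ell^2)\ge\lambda$.

Let $j=\lfloor\ell/3\rfloor$. Choose $jm$ clients from the first $j$ blocks as $\mathcal K_1$, and $jm$ from the last $j$ blocks as $\mathcal K_2$. Then $p\ge1/20$. A chain of length $i\ge1$ that reaches a client of $\mathcal K_2$ requires at least $\max\{1,i-1\}\ge i/2$ crossings between the two sets. So some subsequence of activations spells at least $i\ell/6$ initial letters of the periodic word

$$
q_j\,q_{j+1}\cdots q_{\ell-j}\;\;q_{\ell-j}\cdots q_{j+1}\,q_j\;\;q_j\,q_{j+1}\cdots .
$$

Greedy matching in virtual time finds the longest prefix that can be spelled. Matching $i'$ further letters in one round requires $i'$ specified distinct clients to appear in a specified order. This has probability at most $1/i'!$. The expected prefix length after $T$ rounds is thus at most $(e-1)T$.

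By Lemma 5, $(e-1)T\ge\frac23\,m_\varepsilon\ell/6$. Since $\ell=\Omega(1/\Gamma_\lambda)$, the bound follows.

*(c)* Take two sets of size $\lfloor K/2\rfloor$. The members of a chain within one round lie on a fresh path. Proposition 2(a) gives $\nu=O(\Delta+\log K)$ in Lemma 5. ∎

### E. Proof for Theorem 3

For the upper bound, repeat Appendix C with $n=O(\log K)$. If $D\ge10$, then $D=\Omega(\Gamma_{M,N}/\log K)$, and a stage takes $O((1+\sqrt\kappa/D)\log^2K)$ expected rounds. If $D<10$, then $\Gamma_{M,N}=O(\log K)$, and a stage takes $O(\sqrt\kappa\log K)$ expected rounds. Both cases give $O(T_*\log^3K)$ rounds in total.

For the lower bound, first take two sets of size $\lfloor K/2\rfloor$. Proposition 2(a) and Lemma 5 give

$$
T=\Omega\Big(\frac{\sqrt\kappa}{N+\log K}\log\frac1\varepsilon\Big).
$$

Next take two sets of size $\lceil K/(2n_0)\rceil$. Then $p\ge1/(2n_0)=\Omega(M/(KN\log K))$, and Proposition 2(b) gives $\nu=O(\log K)$. By Lemma 5,

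$$
T=\Omega\Big(\sqrt{\frac{\kappa M}{KN}}\;\frac{\log(1/\varepsilon)}{\log^{3/2}K}\Big).
$$

Finally, Theorem 2(a) gives $T=\Omega(\log(1/\varepsilon)/\log K)$. The largest of these three bounds is $\Omega(T_*/\log^{3/2}K)$. ∎
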